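# The degree at which positive semidefiniteness of string kernels with weighted shifts becomes undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines such as the Support Vector Machine need a positive semidefinite kernel. Many kernels for sequence analysis are polynomials in simple counts, such as the number of substrings of length $n$ that match after a shift by $s$. Sufficient conditions are known for such a formula to be positive semidefinite for every string length and every character kernel. We determine when an exact test exists. For polynomials in these counts, the problem is decidable up to degree two and undecidable from degree three on. If the counts carry ultimately periodic positional weights, it is decidable in degree one and undecidable in degree two, where the largest admissible value of a single weight cannot even be approximated. The undecidability persists for every fixed non-constant character kernel, including exact matching of binary or DNA strings, and it carries over to trees and graphs.

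## 1 Introduction

A *position-aware* string kernel compares characters or substrings at equal or nearby positions of two strings, and weights each comparison by the *shift* between the positions. Such kernels, and powers of them, have been used to recognize translation initiation sites and alternatively spliced exons ([1, 2]).

A kernel is *positive semidefinite* if it is symmetric and none of its Gram matrices has a negative eigenvalue. Weighted shifts easily destroy this property. Shin ([3]) refuted a published claim of it for the codon-improved kernel, and gave checkable sufficient conditions for linear formulas. Shin and Kuboyama ([4]) gave a sufficient condition for polynomial formulas. What the designer of a kernel would like is an exact test: a procedure that reads a formula and says whether it can be used on strings of any length.

We show that no such procedure exists, even for cubic polynomials in the terms of the weighted-degree kernel with shifts. We also show that this degree is the lowest possible, and we find the corresponding threshold for formulas with positional weights.

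The mechanism is as follows. A product of three counts compares three substrings, and its shifts slide them relative to each other. When two of them abut, they form a longer substring, which another product may cut at a different place. Sliding performs arithmetic on the distances, and cutting changes a control state. Together they simulate a counter machine.

Section 2 reviews earlier work and Section 3 states the results. Section 4 extends them to other structured data. The proofs are in Sections 5 to 7.

## 2 A survey of string kernels and of tests for them

Strings have a common length $L$ over an alphabet $\mathcal A$. A *character kernel* is a positive semidefinite kernel $k$ on $\mathcal A$. We put $k(x_i,y_j)=0$ if $i$ or $j$ is outside $\{1,\dots,L\}$. For $n\ge1$ and $s\in\mathbb Z$, let

$$N_{n,s}(x,y)=\sum_{p\in\mathbb Z}\ \prod_{t=0}^{n-1}k(x_{p+s+t},\,y_{p+t}).\tag{1}$$

When $k$ is Kronecker's $\delta$, this counts the substrings of length $n$ that match at shift $s$. Note that $N_{n,s}(y,x)=N_{n,-s}(x,y)$.

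### 2.1 Kernels with weighted shifts

With constant positional weights, the weighted-degree kernel with shifts ([2]) is a linear combination of the $N_{n,s}$. The locality-improved and codon-improved kernels ([1]) evaluate a polynomial in a sliding window, sum over the windows, and raise the sum to a power. The basic kernel of [3] has positional weights $w_i$ and a shift weight $\bar w_s$:

$$\sum_{i=1}^{L} w_i\bigl[k(x_i,y_i)+\bar w_s\{k(x_{i+s},y_i)+k(x_i,y_{i+s})\}\bigr].\tag{2}$$

### 2.2 Conditions for positive semidefiniteness

By Corollary 1 of [3], the kernel (2) is positive semidefinite for every $k$ if its weights are positive and

$$\bar w_s\le w_i/(w_{i-s}+w_i)\qquad\text{for all } i>s.\tag{3}$$

That paper also gives an almost exact determinant test for fixed $L$, and remarks on the difficulty of finding the largest admissible $\bar w_s$.

For polynomials in the values $k(x_i,y_j)$, it suffices that certain coefficient matrices be positive semidefinite, and in degree one this is also necessary ([4]). Related characterizations for nonlinear maps of $C^*$-algebras are due to Ando and Choi ([5]). The coefficient matrices grow with $L$, so they do not give a finite test for all lengths.

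### 2.3 Undecidable positivity problems

Positivity at all lengths is undecidable for matrix product operators ([6, 7]). These can be read as string kernels computed by weighted automata. Their weights depend on the individual letters, and the number of factors in a product grows with $L$. Positivity is also undecidable in tensor products of free algebras ([8]). These results do not cover the formulas considered here, which have bounded degree and see letters only through $k$.

## 3 Our contributions

A *window sum* is an expression

$$\sum_{p\ge1}w_p\prod_{t=1}^{n}k(x_{p+a_t},\,y_{p+b_t}).$$

The offsets $a_t,b_t$ are non-negative integers, the least of which is $0$. The weights $w_p$ are rational and ultimately periodic, and are given by a prefix and a period. The sum is *uniform* if all $w_p=1$, and *character-base* if $n=1$. Each $N_{n,s}$ is a uniform window sum.

A *formula* is a polynomial with rational coefficients in window sums, and its *degree* is the degree of that polynomial. It is uniform or character-base if all its window sums are. With weights of this kind, the kernels of 2.1 are formulas, up to the treatment of windows that overhang the ends of the strings.

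A formula is *valid* if it is positive semidefinite for every $L$ and every character kernel. Our main theorem is the following.

**Theorem 1.** *From a counter machine one can compute a cubic polynomial $K$ in the counts $N_{n,s}$, with integer coefficients and symmetric in $x$ and $y$, such that:*

1. *If the machine does not halt from zero counters, then $K$ is valid.*
2. *If it halts, then for all sufficiently large $L$, $K$ fails to be positive semidefinite for every non-constant character kernel.*

With positional weights, degree two is enough, and the ingredients can be the certified kernels of [3].

**Theorem 2.** *There is a valid formula $K_0$, which is a quadratic form in finitely many kernels (2) with positive weights satisfying (3), with the following property. For each odd $i$ and even $j$, one of two cases holds:*

1. *$K_0-k(x_i,y_i)\,k(x_j,y_j)$ is valid.*
2. *For every $b>0$ and every non-constant $k$, the kernel $K_0-b\,k(x_i,y_i)\,k(x_j,y_j)$ fails to be positive semidefinite for all large $L$.*

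*No algorithm decides from $(i,j)$ which case holds.*

Thus the largest admissible weight $b$ is either $0$ or at least $1$, and it cannot be computed to within $1/3$. Both theorems are optimal in the degree.

**Theorem 3.** *Validity is decidable for (a) formulas of degree at most one, (b) uniform formulas of degree at most two, and (c) uniform character-base formulas of any degree.*

Table 1 gives the resulting classification.

**Table 1.** Degrees for which validity is decidable

| | Character-base | Substrings allowed |
|---|---|---|
| Uniform | all degrees | exactly the degrees $\le2$ |
| Positional weights | exactly the degrees $\le1$ | exactly the degrees $\le1$ |

**Corollary 1.** *Every recursively enumerable set of valid formulas misses some valid cubic polynomial in the $N_{n,s}$. Moreover, for $k=\delta$ on two letters, the least length at which such a polynomial fails to be positive semidefinite has no computable bound.*

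*Proof.* Otherwise Theorem 1 would let us enumerate the non-halting machines, or decide halting by examining finitely many integer matrices. □

So no effective collection of sufficient conditions and closure rules is complete.

Two questions remain open. For one fixed $k$, the tests of Theorem 3 are only claimed to be sufficient, so the threshold might be lower there. Also, Theorem 1 uses $N_{n,s}$ and $N_{n,-s}$ separately, and we do not settle the case of polynomials in the sums $N_{n,s}+N_{n,-s}$.

## 4 Transferring the results to other structured data

In the framework of [3], an object has finitely many subparts, each subpart $x'$ has a position $\mu(x')\ge1$, and subparts are compared by a positive semidefinite kernel $k'$. A formula is evaluated on objects by replacing $k(x_i,y_j)$ with

$$\sum_{\mu(x')=i}\ \sum_{\mu(y')=j}k'(x',y').$$

This is a character kernel whose letters are finite sets of subparts ([9]), and the empty set pads objects to a common length. Hence every formula accepted by Theorem 3 gives a positive semidefinite kernel on all such data. The negative results transfer as well.

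**Corollary 2.** *Consider rooted trees, or rooted connected graphs, with vertices labelled by two letters. Let the subparts be the vertices, let $k'$ be $\delta$ on labels, and let $\mu$ be one plus the distance from the root. It is undecidable whether a uniform cubic formula gives a positive semidefinite kernel on these objects. The same holds for character-base quadratic formulas.*

*Proof.* In case 1 of Theorem 1 or 2, the formula is valid. In case 2 it fails already on paths rooted at an end, where it is the string kernel with $k=\delta$. □

## 5 Proof of Theorem 1

We encode a machine in a graph whose vertices are multisets of positions. We then write down a kernel that is positive semidefinite exactly when one component of this graph is a tree.

### 5.1 Gram forms

Write $k(a,b)=\langle\phi(a),\phi(b)\rangle$, and put $\phi(x_i)=0$ for $i$ out of range. For a finitely supported real function $\alpha$ on $\mathcal A^L$ and a tuple $I=(i_1,\dots,i_d)\in\mathbb Z^d$, let

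$$K[\alpha]=\sum_{x,y}\alpha(x)\alpha(y)K(x,y),\qquad \Psi(I)=\sum_x\alpha(x)\,\phi(x_{i_1})\otimes\cdots\otimes\phi(x_{i_d}).$$

Then

$$\sum_{x,y}\alpha(x)\alpha(y)\prod_{t=1}^d k(x_{i_t},y_{j_t})=\langle\Psi(I),\Psi(J)\rangle.\tag{4}$$

The norm $\|\Psi(I)\|$ depends only on the multiset of entries of $I$.

**Lemma 1.** *Let $k$ be non-constant, and let $\psi$ be a real function on the $d$-element subsets of $\{1,\dots,L\}$. There are $\alpha$ and a unit vector $\mathbf e$ such that $\Psi(I)=\psi(c)\,\mathbf e$ whenever $I$ lists such a subset $c$, and $\Psi(I)=0$ for all other $I\in\mathbb Z^d$.*

*Proof.* Choose letters $a,b$ with $f=\phi(a)-\phi(b)\ne0$. For $c'\subseteq c$, let $\alpha_c$ give weight $(-1)^{|c\setminus c'|}$ to the string with $a$ on $c'$ and $b$ elsewhere. Compute $\Psi(I)$ for $\alpha_c$. If $I$ omits an element of $c$, the terms cancel in pairs. Otherwise $I$ lists $c$, and the sum is $f^{\otimes d}$. Take $\alpha=\|f\|^{-d}\sum_c\psi(c)\alpha_c$. □

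### 5.2 Arithmetic systems

A counter machine has finitely many states and finitely many counters with non-negative integer values. A transition increments a counter, decrements a positive counter, or passes a test that a counter is zero. Exactly one transition is enabled unless the state is the halting state. By Minsky's theorem ([10]), halting from zero counters is undecidable. We recode machines by divisibility, an idea of Minsky and Conway ([10, 11]).

An *arithmetic system* has finitely many states and *rules*. A rule leads from a state $q$ to a state $q'\ne q$, and each unordered pair of states has at most one rule. A rule carries a label $(e,a,b)$, where $e\in\{3,5\}$, and $a\ne b$ are positive multiples of $e$ with $a\equiv b\pmod{60}$.

A *configuration* is a pair $(q,X)$ with $X>0$ and $X\equiv33\pmod{60}$. Writing $\bar X=-2-X$, we have

$$(X,\bar X)\equiv(0,-2)\ (\mathrm{mod}\ 3),\qquad (1,1)\ (\mathrm{mod}\ 4),\qquad (-2,0)\ (\mathrm{mod}\ 5).\tag{5}$$

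The rule joins $(q,X)$ and $(q',X')$ by an undirected edge if

$$X/a=X'/b\in\mathbb Z\quad(e=3),\qquad\qquad \bar X/a=\bar X'/b\in\mathbb Z\quad(e=5).$$

Since $a\equiv b\pmod{60}$, either configuration has a partner under the rule exactly when its own quotient is an integer.

**Lemma 2.** *From a counter machine one can compute an arithmetic system and a configuration $(q_0,X_0)$ whose connected component $G$ has two properties. It contains no other configuration with state $q_0$, and it is a tree if and only if the machine does not halt.*

*Proof.* Modify the machine in four steps.

- Add a clock counter that is incremented after every step.
- Replace halting by a loop that increments and decrements the first counter forever.
- Add an initial chain of states, beginning with $q_0$, that tests all counters for zero and is stuck if a test fails.
- Follow each transition by an increment and a decrement of the first counter, through two fresh states.

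Now no transition is a loop, and no two transitions join the same pair of states. The run from zero counters repeats a configuration if and only if the original machine halts.

Every configuration has at most one successor. Hence undirected cycles of configurations are directed cycles, and runs from the same component merge. So the component of the initial configuration has a cycle if and only if the original machine halts. Any other configuration with state $q_0$ lies on a separate path that ends at a failed test.

Give the counters distinct primes $\pi_i>5$. By the Chinese remainder theorem, choose positive integers $X_0$ and $\kappa_i$ with

$$X_0\equiv33\ (\mathrm{mod}\ 60),\qquad X_0\equiv-2\ (\mathrm{mod}\ \pi_i)\ \text{ for all } i,$$
$$\kappa_i\equiv1\ (\mathrm{mod}\ 60),\qquad\kappa_i\equiv0\ (\mathrm{mod}\ \pi_i),\qquad\kappa_i\equiv1\ (\mathrm{mod}\ \pi_j)\ \text{ for } j\ne i.$$

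Encode counter values $(v_i)$ by $X=X_0\prod_i\kappa_i^{v_i}$. The power of $\pi_i$ in $X$ determines $v_i$, and

$$3\kappa_i\mid X\iff v_i>0,\qquad\qquad 5\pi_i\mid\bar X\iff v_i=0.$$

Translate an increment into the label $(3,3,3\kappa_i)$ and a decrement into $(3,3\kappa_i,3)$. Translate a zero test into two rules, $(5,5\pi_i,65\pi_i)$ and $(5,65\pi_i,5\pi_i)$, through a fresh state. At encoded configurations these rules apply, forwards and backwards, exactly when the transitions do. So $G$ is the machine's component with its test edges subdivided. □

### 5.3 The kernel

Add a state $*$ and an unlabelled *start rule* from $*$ to $q_0$. Call the other rules *ordinary*. Let $T$ be the total number of rules, and put $\lambda=12T$.

Give the states distinct powers of two $n_q$, and put $M=2\max_q n_q$ and $d=2M$. A rule from $q$ to $q'$ has three *blocks* $A,B,C$, of distinct lengths

$$n_A=n_q,\qquad n_B=d-n_q-n_{q'},\qquad n_C=n_{q'}.$$

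Here $n_A,n_C<M<n_B$, and $n_B$ determines the rule. Let $\mathcal N$ be the set of all block lengths, and let $t_n$ be the number of rules with a block of length $n$. A sum of two distinct powers of two is not a power of two, so

$$n\in\mathcal N\ \Longrightarrow\ d-n\notin\mathcal N.\tag{6}$$

Each rule has a *velocity* $u=(u_A,u_B,u_C)$. It is $(b,\,a-b,\,-a)$ for an ordinary rule and $(X_0,\bar X_0,2)$ for the start rule. Its coordinates are non-zero and sum to $0$. The *shift vector* of the rule is

$$s=(s_A,s_B,s_C)=M(-u_C,\,0,\,u_A).$$

The kernel of Theorem 1 is

$$\begin{aligned}K={}&\sum_{\text{rules}}N_{n_B,0}\Bigl[(\lambda^2+1)N_{n_A,0}N_{n_C,0}-\lambda N_{n_A,s_A}N_{n_C,s_C}-\lambda N_{n_A,-s_A}N_{n_C,-s_C}\Bigr]\\&-(\lambda^2-1)\sum_{n\in\mathcal N}(2t_n-1)\,N_{n,0}N_{d-n,0}\ +\ (\lambda^2-1)(6T-2|\mathcal N|)\,N_{d,0}.\end{aligned}\tag{7}$$

It is cubic and symmetric, and each of its terms multiplies exactly $d$ values of $k$.

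An *interval* is a set of consecutive integers, and the *runs* of a set are its maximal intervals. A *placement* is a rule together with left endpoints $p\in\mathbb Z^3$ for its three blocks. It *represents* the multiset sum of the three resulting intervals. Let $r(c)$ be the number of placements that represent a multiset $c$. The least element of $c$ must start a block, and so must the least element that remains after removing that block. Hence $r(c)\le6T$.

Define a multigraph $\Gamma$ on the multisets $c$ with $r(c)\ge1$. For each rule and each $p$, an edge joins the multisets represented by $p$ and $p+s$. Counting loops twice, we have $\deg c=2r(c)\le\lambda$.

Let $I(p)$ list the positions of $A$, $B$ and $C$ in this order, and let $I_c$ be any tuple listing $c$. By (4),

$$K[\alpha]=\sum_cV(c)\,\|\Psi(I_c)\|^2-2\lambda\sum_{\text{rules}}\sum_{p}\langle\Psi(I(p)),\Psi(I(p+s))\rangle,\tag{8}$$

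where $V(c)$ collects the coefficients of the unshifted terms of (7).

**Lemma 3.** *If $r(c)=0$, then $V(c)=0$. If $c$ is an interval, then $V(c)=\deg c$. Every other vertex satisfies $V(c)\ge\lambda^2-1+\deg c$, with equality if $c$ is a set.*

*Proof.* Call $(U,U')$ a *decomposition* of $c$ if $U,U'$ are intervals with multiset sum $c$ and $|U|\in\mathcal N$. Cutting $U'$ in two produces $2t_{|U|}$ placements that represent $c$. In particular, there is no decomposition if $r(c)=0$.

An interval has $6T$ placements, and two decompositions for each $n\in\mathcal N$. Since $\sum_nt_n=3T$, formula (7) gives $V(c)=12T=\deg c$.

For any other $c$,

$$V(c)=(\lambda^2+1)\,r(c)-(\lambda^2-1)\,\sigma,\qquad \sigma=\sum_{(U,U')}(2t_{|U|}-1).$$

We must show that $\sigma\le r(c)-1$, with equality for sets.

If $c=[f,g)+[f',g')$, then $(1-z)\sum_{i\in c}z^i=z^f+z^{f'}-z^g-z^{g'}$. No terms cancel, because $c$ is not an interval. So $c$ determines the left endpoints and the right endpoints, which can be paired in at most two ways. By (6), there are at most two decompositions.

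With no decomposition or one, the inequality is immediate. With two, their first intervals differ. A placement produced by both has both of these intervals as blocks, and is thereby determined. Hence at most one placement is counted twice, and again $\sigma\le r(c)-1$.

A vertex that is a set with three runs has one placement and no decomposition. A vertex that is a set with two runs has one decomposition, which produces all its placements. Equality holds in both cases. □

### 5.4 The component of an interval

**Lemma 4.** *Let $\Gamma_0$ be a component of $\Gamma$ that contains an interval. All its vertices are sets. It is a tree containing only one interval if and only if $G$ is a tree.*

*Proof.* Translations act freely on $\Gamma$, so $\Gamma$ covers the quotient multigraph $\bar\Gamma$. All intervals become one vertex $o$ of $\bar\Gamma$. We determine its component $\bar\Gamma_0$.

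*Gaps.* For intervals $U=[p,p+n)$ and $U'=[p',p'+n')$, let

$$\gamma(U,U')=(p'-p-n)/M.$$

The intervals overlap if and only if $\gamma(U,U')$ and $\gamma(U',U)$ are both negative, and they abut if and only if one of these is zero. For two blocks of a placement,

$$\gamma(U,U')+\gamma(U',U)=-(n+n')/M\ \in\ (-2,0)\setminus\{-1\}.\tag{9}$$

Around the three blocks, in either cyclic order, the gaps sum to $-2$.

Call a placement *aligned* if the three gaps in one cyclic order, its *orientation*, are integers. By (9), the gaps in the other order are then not integers. The *gap vector* is $g=(g_A,g_B,g_C)$, where $g_A$ is the integer gap between the two blocks other than $A$, and likewise for $B$ and $C$. Three facts follow from the definitions and (9).

- Up to translation, the aligned placements of a rule correspond bijectively to the pairs of an orientation and a vector $g\in\mathbb Z^3$ with sum $-2$.
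- Adding $s$ keeps the orientation and changes $g$ by $u$ or $-u$, according to the orientation. So the placements with one orientation and gap vectors in $g+\mathbb Zu$ form a two-way infinite walk in $\bar\Gamma$. We call it a *line*.
- If no coordinate of $g$ is $-1$, the blocks are disjoint. If in addition no coordinate is $0$, the represented set has three runs. It then has only this placement, and has degree two.

*Special vertices.* Let $\langle q,Y\rangle$ be the translation class of $U+U'$, where $|U|=n_q$, $|U'|=d-n_q$ and $\gamma(U,U')=Y$. Then $\gamma(U',U)=-2-Y$. The *special* vertices are $o$ and, for each $(q,X)$ in $G$, the two vertices $\langle q,X\rangle$ and $\langle q,\bar X\rangle$. The latter are distinct classes of sets with two runs.

All placements of special vertices are aligned. The vertex $o$ has six for each rule, namely the three arrangements of $(0,0,-2)$ in both orientations.

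By (6), a placement of $\langle q,X\rangle$ or $\langle q,\bar X\rangle$ cuts the long run. So each of these vertices has two placements for each rule at $q$. The coordinate of the block of length $n_q$ is $0$, and the other two coordinates are $X$ and $\bar X$ in the two possible arrangements. For a given arrangement, one orientation represents $\langle q,X\rangle$ and the other represents $\langle q,\bar X\rangle$.

*Lines through special vertices.* Along a line, each coordinate vanishes at most once. The coordinates also keep their residues modulo $(e,4,e)$ for an ordinary rule, and modulo $(3,5,2)$ for the start rule.

At a special vertex, by (5), the residues modulo $3$ or $5$ are $0$ or $-2$. Those modulo $4$ are $0$, $1$ or $2$, and those modulo $2$ are $0$. So no coordinate on these lines is ever $-1$, and all their vertices are sets.

A coordinate can vanish only if its residue is $0$. This gives the following complete list, where $(q,X)$ and $(q',X')$ denote configurations at the source and the target of the rule.

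| Rule | Gap vector at a special vertex | Other point of the line with a zero coordinate |
|---|---|---|
| ordinary | an arrangement of $(0,0,-2)$ | none |
| $e=3$ | $(0,\bar X,X)$ | $(X',\bar X',0)$ with $X'=bX/a$, if $a$ divides $X$ |
| $e=3$ | $(X',\bar X',0)$ | $(0,\bar X,X)$ with $X=aX'/b$, if $b$ divides $X'$ |
| $e=3$ | $(0,X,\bar X)$ or $(\bar X',X',0)$ | none |
| $e=5$ | $(0,X,\bar X)$ | $(\bar X',X',0)$ with $\bar X'=b\bar X/a$, if $a$ divides $\bar X$ |
| $e=5$ | $(\bar X',X',0)$ | $(0,X,\bar X)$ with $\bar X=a\bar X'/b$, if $b$ divides $\bar X'$ |
| $e=5$ | $(0,\bar X,X)$ or $(X',\bar X',0)$ | none |
| start | $(0,0,-2)$ or $(X_0,\bar X_0,0)$ | the other of these two |
| start | $(-2,0,0)$, $(0,-2,0)$ or $(\bar X_0,X_0,0)$ | none |

The last two rows use the fact that $(q_0,X_0)$ is the only configuration of $G$ with state $q_0$.

Thus each edge of $G$ gives two paths, one for each orientation. They match the two special vertices of one end with the two special vertices of the other. The start rule joins $o$ to each of $\langle q_0,X_0\rangle$ and $\langle q_0,\bar X_0\rangle$ once. All remaining parts of the lines are infinite rays of vertices of degree two.

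So, apart from subdivisions and rays, $\bar\Gamma_0$ consists of a double cover of $G$ and the vertex $o$, joined to the two vertices above $(q_0,X_0)$. If $G$ is a tree, the cover is two disjoint copies of $G$, and $\bar\Gamma_0$ is a tree. If $G$ has a cycle, so does the cover.

Finally, if $\bar\Gamma_0$ is a tree, its connected cover $\Gamma_0$ is isomorphic to it and has one interval. Conversely, if $\Gamma_0$ has one interval, no non-zero translation preserves it, and so $\Gamma_0\cong\bar\Gamma_0$. □

### 5.5 Completion of the proof

For a real function $\psi$ on the vertices of $\Gamma$, put

$$Q(\psi)=\sum_cV(c)\,\psi(c)^2-2\lambda\sum_{\text{edges }cc'}\psi(c)\psi(c').$$

With diagonal $\lambda^2-1+\deg c$, this is the form of the Bethe Hessian, known from the Ihara–Bass formula ([12, 13]). We need only the following identity.

Let $\Gamma_0$ be the component of an interval $c_0$. Take a breadth-first spanning tree rooted at $c_0$, and let $c^-$ be the parent of $c$. By Lemmas 3 and 4, comparison of coefficients gives, for square-summable $\psi$ supported on $\Gamma_0$,

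$$\begin{aligned}Q(\psi)={}&\sum_{c\ne c_0}\bigl(\lambda\psi(c)-\psi(c^-)\bigr)^2+\sum_{\text{non-tree edges }cc'}\bigl(\psi(c)^2+\psi(c')^2-2\lambda\psi(c)\psi(c')\bigr)\\&-(\lambda^2-1)\sum_{\text{intervals }c\ne c_0}\psi(c)^2.\end{aligned}\tag{10}$$

*Suppose that the machine does not halt.* By Lemmas 2 and 4, the last two sums in (10) are empty. So $Q\ge0$ on every component that contains an interval. On the other components, Lemma 3 and $\deg c\le\lambda$ give

$$V(c)\ge\lambda^2-1+\deg c\ge\lambda\deg c,$$

and $Q\ge0$ by diagonal dominance.

Given $L$, $k$ and $\alpha$, put $\psi(c)=\|\Psi(I_c)\|$. By (8) and the Cauchy–Schwarz inequality, $K[\alpha]\ge Q(\psi)\ge0$. Hence $K$ is valid.

*Suppose that the machine halts.* Then $\Gamma_0$ has a non-tree edge or a second interval. Put $\psi(c)=\lambda^{-\operatorname{dist}(c,c_0)}$ on $\Gamma_0$. This is square-summable, since at most $\lambda^j$ vertices lie at distance $j$.

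The first sum in (10) vanishes. On a non-tree edge, let $h$ be the larger of the two values. The other value is $h$ or $h/\lambda$, so the edge contributes $2(1-\lambda)h^2$ or $(\lambda^{-2}-1)h^2$. Both are negative. Hence $Q(\psi)<0$.

The form $Q$ is bounded on $\ell^2(\Gamma_0)$, so it is also negative at a finitely supported truncation of $\psi$. After a translation, this truncation is supported on subsets of $\{1,\dots,L\}$ for all large $L$. For any non-constant $k$, Lemma 1 and (8) then give $\alpha$ with $K[\alpha]<0$. □

## 6 Proof of Theorem 2

There is a two-counter machine for which it is undecidable whether a given configuration leads to the halting state ([10]). Number its states by the residues modulo $m$. For $0\le f_1,f_2<m$ and $v_1,v_2\ge0$, let the pair of positions

$$c=(i,j)=\bigl(2(mv_1+f_1)+1,\ \ 2(mv_2+f_2)+2\bigr)$$

encode the counters $v_1,v_2$ and the state $f_1+f_2\bmod m$.

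A step on the first counter is carried out by changing $v_1$ and $f_1$ only, and a step on the second by changing $v_2$ and $f_2$ only. So every pair $c$ that is not in the halting state has a successor $c^+$, obtained by moving one position by less than $4m$. Each pair has at most $\lambda=16m$ predecessors.

Put $\Phi_c(x)=\phi(x_i)\otimes\phi(x_j)$. Summing over the pairs that have a successor, define

$$K_0(x,y)=\sum_c\bigl\langle\lambda\Phi_c(x)-\Phi_{c^+}(x),\ \lambda\Phi_c(y)-\Phi_{c^+}(y)\bigr\rangle.$$

This is valid, because $K_0[\alpha]=\sum_c\|D_c\|^2$ with $D_c=\lambda\Psi(c)-\Psi(c^+)$.

We check that $K_0$ has the required form. Classify positions by their parity, their value of $f$, and whether $v=0$. There are finitely many classes, and each is ultimately periodic. On a product $E\times F$ of classes, $c^+-c$ is undefined or is a constant $(s,0)$ or $(0,s)$. For $(s,0)$, the contribution to $K_0$ is

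$$\sum_{i\in E}\Bigl[\lambda^2k(x_i,y_i)+k(x_{i+s},y_{i+s})-\lambda\{k(x_{i+s},y_i)+k(x_i,y_{i+s})\}\Bigr]\cdot\sum_{j\in F}k(x_j,y_j),$$

and the other case is symmetric.

Each factor is a linear combination of kernels (2) with positive weights satisfying (3). Indeed, an ultimately periodic sequence is a difference of two positive ones, and two small values of the shift weight separate the shifted part of (2) from the unshifted part.

Suppose that the run $c_0,c_1,\dots$ from $c_0=(i,j)$ is infinite. Since $\Psi$ is bounded,

$$\Psi(c_0)=\sum_{t\ge0}\lambda^{-t-1}D_{c_t}.$$

Hence $\|\Psi(c_0)\|^2\le\max_c\|D_c\|^2\le K_0[\alpha]$, which is case 1.

Suppose instead that the run ends at a pair $h$. Fix $t$ at least as large as its length. Put $\psi(c)=\lambda^{-t'}$ if $c$ reaches $h$ in $t'\le t$ steps, and $\psi(c)=0$ otherwise. Realize $\psi$ by Lemma 1.

Then $D_c=0$, except at the pairs that reach $h$ in exactly $t+1$ steps. There are at most $\lambda^{t+1}$ of them, so

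$$K_0[\alpha]\le\lambda^{t+1}\lambda^{-2t}.$$

This tends to $0$ as $t$ grows, while $\|\Psi(c_0)\|$ is a positive constant. This is case 2. Deciding between the two cases would therefore decide halting. □

## 7 Proof of Theorem 3

Expand a formula as

$$K=\sum_{n\ge0}\ \sum_{I,J}c^{(n)}_{I,J}\prod_{t=1}^nk(x_{i_t},y_{j_t}),$$

where $I,J$ range over $n$-tuples of positive integers. Average the coefficients over simultaneous permutations of $I$ and $J$. The matrices $c^{(n)}$ do not depend on $L$, and only finitely many are non-zero. Positive semidefiniteness of an infinite matrix refers to finitely supported vectors.

**Lemma 5.** *$K$ is valid if and only if every $c^{(n)}$ is symmetric and positive semidefinite.*

*Proof.* Sufficiency is the theorem of [4], and follows from (4). For necessity, the case $n=0$ follows by taking $k=0$.

For $n\ge1$, use letters in $\mathbb R^n$, with the inner product as $k$. For $\varepsilon\in\mathbb R^n$, let the string $x^{I,\varepsilon}$ have the letter $\sum_{t:\,i_t=i}\varepsilon_t\mathbf e_t$ at position $i$. Then

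$$k(x^{I,\varepsilon}_i,x^{J,\eta}_j)=\sum_{t:\ i_t=i,\ j_t=j}\varepsilon_t\eta_t.$$

So, for $L$ large enough, the coefficient of $\prod_t\varepsilon_t\eta_t$ in $K(x^{I,\varepsilon},x^{J,\eta})$ is $n!\,c^{(n)}_{I,J}$.

On polynomials of bounded degree, extracting the coefficient of $\varepsilon_1\cdots\varepsilon_n$ is a fixed finite linear combination of evaluations. Applying it to both arguments writes each finite principal submatrix of $n!\,c^{(n)}$ as $B^{\top}HB$, where $H$ is a Gram matrix of $K$. □

The next lemma is the storage-function argument of control theory ([14]).

**Lemma 6.** *Let $h_0$ and $h$ be Hermitian forms on $\mathbb C^{m_0}\times\mathbb C^m$ and $\mathbb C^m\times\mathbb C^m$. The form*

$$h_0(z_0,z_1)+\sum_{j\ge1}h(z_j,z_{j+1})\tag{11}$$

*is non-negative on finitely supported sequences if and only if some Hermitian form $S$ on $\mathbb C^m$ satisfies*

$$h_0(z_0,z)+S(z)\ge0,\qquad h(z,z')+S(z')-S(z)\ge0\qquad\text{for all }z_0,z,z'.\tag{12}$$

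*Proof.* If (12) holds, sum the inequalities. The terms with $S$ cancel.

Conversely, let $S_t(z)$ be the infimum of $\sum_{j\ge1}h(z_j,z_{j+1})$ over sequences with $z_1=z$ that vanish after index $t$. It is at least $-h_0(0,z)$. It is therefore a Hermitian form, namely a generalized Schur complement. The forms $S_t$ decrease to a Hermitian form $S$.

The first inequality of (12) follows from the non-negativity of (11). The second is the limit of $S_{t+1}(z)\le h(z,z')+S_t(z')$. □

The existence of $S$ is a first-order statement over the real numbers in the coefficients of $h_0$ and $h$. By Tarski's theorem ([15]), the truth of first-order sentences over the real field is decidable. We now reduce each case to such a sentence. Fix $n\ge1$, write $c=c^{(n)}$, and let $R\ge1$ bound all offsets. In each case, symmetry of $c$ is checked on the finitely many blocks or coefficients that describe it.

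**(a)** A contribution to $c_{I,J}$ has all entries of $I$ and $J$ in one window $[p,p+R]$. Choose a common period $\ell>R$ of the weights such that they are periodic from $\ell-R$ on. Group the tuples of diameter at most $R$ by the value of $\lfloor\min I/\ell\rfloor$.

The groups are finite, and only equal or adjacent groups interact. From group $1$ on, translation by $\ell$ preserves the entries. So the form of $c$ has the shape (11) with computable rational coefficients, and Lemma 6 applies.

**(b)** Let the window positions range over $\mathbb Z$. This extends $c$ to a matrix on $\mathbb Z^n$ that is invariant under translation by $\mathbf 1=(1,\dots,1)$. It does not affect positive semidefiniteness. For tuples $I,J$ with minimum $0$ and for $|\zeta|=1$, put

$$c(\zeta)_{I,J}=\sum_{|p|\le R}c_{I,\,J+p\mathbf 1}\,\zeta^{p}.$$

The matrix $c$ is positive semidefinite if and only if every $c(\zeta)$ is. One direction is Parseval's identity. For the other, evaluate $c$ on the vector with value $\zeta^pv(I)$ at $I+p\mathbf 1$ for $1\le p\le t$, divide by $t$, and let $t\to\infty$.

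Only tuples covered by two windows matter. If $c_{I,J}\ne0$, then $|i_t-j_t|\le R$ for all $t$, so the diameters of $I$ and $J$ differ by at most $2R$.

A tuple of diameter at least $5R$ splits uniquely into a left cluster, within $R$ of its minimum, and a right cluster, within $R$ of its maximum. In each contribution to its row, the two clusters come from the two windows. Moving the right window by one is therefore a bijection between contributions. So $c_{I,J}$ does not change when the right clusters of two such tuples are both moved one step to the right.

Group the tuples with minimum $0$ by $\lfloor\operatorname{diam}I/(5R)\rfloor$. The form of $c(\zeta)$ then has the shape (11), and its coefficients are computable Laurent polynomials in $\zeta$. By Lemma 6, we must decide whether for every $\zeta$ on the unit circle there is an $S$ satisfying (12). This is a first-order sentence over the reals.

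**(c)** The homogeneous part of degree $n$ is $\sum_{s\in\mathbb Z^n}a_s\prod_tN_{1,s_t}$, where $a$ is finitely supported and invariant under permutations. Thus $c_{I,J}=a_{I-J}$. Apply the Fourier argument of (b) in all $n$ coordinates. It shows that $c$ is symmetric and positive semidefinite if and only if

$$\sum_s a_s\,\zeta_1^{s_1}\cdots\zeta_n^{s_n}$$

is real and non-negative whenever $|\zeta_1|=\dots=|\zeta_n|=1$. Tarski's theorem applies again. □
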